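\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Sharp Input-to-State Safety Buffers for Analytic Systems With Nondegenerate Singular Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An \emph{input-to-state safe control barrier function} (ISSf-CBF) constraint with gain $\epsilon$ and a linear rate certifies that input disturbances of size $\delta$ violate safety by at most $O(\delta^2/\epsilon)$. This letter asks how large the violation really is, and whether another controller does better. We consider real-analytic systems, compact safe sets with regular boundary, small disturbances, and controllers of Lipschitz norm $O(\epsilon)$. Violations originate at boundary points where $L_fh$ and $L_gh$ both vanish. We assume that such points exist and that $L_gL_gh$ is invertible there. At fixed gain the worst violation then has order exactly $\delta^{2+1/\nu}$, where $\nu$ is an order of tangency, and no Lipschitz safeguarding controller has a better exponent. The rate must be positive only when $\nu=\infty$. For fully actuated robots with energy-based barriers, the order is $\delta^3/\epsilon^2$ in both parameters. If $L_gL_gh$ is also symmetric at these points, ISSf-CBF controllers are optimal trajectory by trajectory: each of their unsafe excursions occurs under every safeguarding controller of comparable norm, for a disturbance larger by at most a constant factor. Finally, the level sets of a regular $C^2$ barrier function cannot certify a violation of smaller order than $\delta^2/\epsilon$.
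\end{abstract}

\section{Introduction}
\label{sec:introduction}

Control barrier functions (CBFs) enforce forward invariance of a safe set $\cC=\{h\geq0\}$ through a pointwise constraint on the input \cite{ames2017}. When the input is disturbed, the state may leave $\cC$, and a buffer has to be reserved around it. Input-to-state safety (ISSf) \cite{romdlony,KA} relates this buffer to the size $\delta$ of the disturbance. Adapting a construction of Sontag \cite{sontag}, Kolathaya and Ames \cite{KA} tightened the CBF constraint by the term $\epsilon|L_gh|^2$. With a linear rate $\lambda>0$, this certifies the buffer $\delta^2/(4\epsilon\lambda)$.

Later work has made the gain state dependent \cite{alan}, included input constraints \cite{li}, and treated unmatched disturbances \cite{cohen}. These results give upper bounds, obtained from invariant level sets. Inverse optimal designs \cite{krstic,lyu} show that certain ISSf controllers optimize a cost that is constructed together with the controller. Tightening by a multiple of $|L_gh|$ removes the buffer altogether for small disturbances \cite{jankovic,nanayakkara}, and the resulting controller is Lipschitz when the CBF inequality is strict. Strictness excludes the \emph{singular set} $\Sigma$ of boundary points where $L_fh=0$ and $L_gh=0$. Alyaseen, Atanasov and Cort\'es \cite{alyaseen} showed that $\Sigma$ does not depend on the function chosen to describe $\cC$, and that it contains the discontinuities of the minimum-norm controller. It is nonempty for a double integrator confined to a disk, and for the energy-based barriers used in robotics \cite{singletary}.

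A buffer against small disturbances can therefore be needed only when $\Sigma\neq\emptyset$. To our knowledge, it has not been asked how large the buffer must be in this case, or whether the term $\epsilon|L_gh|^2$ is the best way to make it small. The objective of this letter is to answer both questions. We do so for real-analytic systems, a given compact safe set with regular boundary, and small disturbances, assuming that $L_gL_gh$ is invertible on $\Sigma$. Controllers are static, safe in the absence of disturbances, and of Lipschitz norm $O(\epsilon)$. The answers involve an index $\nu\in\{1,2,\dots,\infty\}$, and the upper bounds require $\lambda>0$ if $\nu=\infty$.

We first prove that \textbf{ISSf-CBF controllers are optimal} when $L_gL_gh$ is symmetric on $\Sigma$, as it always is for a single input. Their unsafe excursions occur under every competing controller, once the disturbance is enlarged by a factor independent of $\delta$ and $\epsilon$ (Theorem~\ref{thm:optimal}). We then show, without symmetry, that the \textbf{true buffer} has order $\delta^{2+1/\nu}$ at fixed gain. For two classes of systems we find its order in $\delta$ and $\epsilon$ jointly (Theorem~\ref{thm:size}). For fully actuated robots with energy-based barriers this order is $\delta^3/\epsilon^2$. Lastly, the order $\delta^2/\epsilon$ is the \textbf{best that level sets can certify}, for any fixed regular $C^2$ barrier function (Theorem~\ref{thm:certificate}). Such certificates thus give the wrong exponent whenever $\nu<\infty$.

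Section~\ref{sec:issf} defines the buffer, and Section~\ref{sec:singular} describes the dynamics near $\Sigma$. Optimality is proved in Section~\ref{sec:optimal}. The size of the buffer is determined in Section~\ref{sec:size}, which ends with two examples.

\section{Preliminary on input-to-state safety}
\label{sec:issf}

We study the closed loop
\begin{align}\label{eq:system}
\dot x=f(x)+g(x)\big(u(x)+d(t)\big),
\end{align}
where $x\in\R^n$, the controller $u:\R^n\to\R^m$ is locally Lipschitz, and $d$ is measurable and essentially bounded. The safe set is $\cC=\{x:h(x)\geq0\}$. Throughout, $f,g,h$ are real analytic, $\cC$ is compact and nonempty, and $\nabla h\neq0$ wherever $h=0$. Put
\begin{align*}
B:=(L_gh)^T,\qquad a_u:=L_fh+B\cdot u,
\end{align*}
so that $\dot h=a_u+B\cdot d$. A controller is \emph{safeguarding} if $\cC$ is forward invariant for $d=0$. By Nagumo's theorem, this means $a_u\geq0$ on $\partial\cC$.

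\begin{definition}
The \textbf{buffer} $E_u(\delta)$ of a controller $u$ is the supremum of $-h(x(t))$ over all solutions of \eqref{eq:system} with $x(0)\in\cC$ and $\|d\|_\infty\leq\delta$, and over all $t\geq0$ at which they are defined.
\end{definition}

In \cite{KA}, $\cC$ is called ISSf with a class $\mathcal K$ gain $\gamma$ if the sets $\{h\geq-\gamma(\|d\|_\infty)\}$ are forward invariant for small $d$. In that case $u$ is safeguarding and $E_u(\delta)\leq\gamma(\delta)$ for small $\delta$.

\subsection{Classes of controllers}
Higher gain gives a smaller certified buffer, so controllers must be compared at equal gain. Fix a compact neighborhood $\Omega$ of $\partial\cC$. Let $\|u\|$ be the larger of $\max_\Omega|u|$ and the Lipschitz constant of $u$ on $\Omega$. Fix also constants $\Lambda\geq1$ and $\lambda\geq0$.

\begin{definition}
For $L\geq1$, $\cS(L)$ is the set of safeguarding controllers with $\|u\|\leq L$, and
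\begin{align*}
E^*(\delta,L):=\inf_{u\in\cS(L)}E_u(\delta).
\end{align*}
For $\epsilon\geq1$, the set $\cI(\epsilon)$ of \textbf{ISSf-CBF controllers} consists of those $u\in\cS(\Lambda\epsilon)$ that satisfy
\begin{align}\label{eq:constraint}
a_u-\epsilon|B|^2\geq-\lambda h\quad\text{on }\Omega\cap\{h\leq0\}.
\end{align}
\end{definition}

Inequality \eqref{eq:constraint} is the constraint in the quadratic program of \cite{KA}, imposed only on the unsafe side. The choice $\lambda=0$ covers any extended class $\mathcal K$ function in place of $\lambda h$. If a controller $k$ satisfies $a_k\geq-\lambda h$ on $\Omega\cap\{h\leq0\}$ and $\Lambda\geq\|k\|+\|B\|$, then
\begin{align}\label{eq:KA}
u=k+\epsilon B
\end{align}
belongs to $\cI(\epsilon)$ for every $\epsilon\geq1$. Completing the square as in \cite{KA}, every $u\in\cI(\epsilon)$ gives
\begin{align}\label{eq:square}
\dot h\geq-\lambda h-\frac{\delta^2}{4\epsilon}\quad\text{on }\Omega\cap\{h\leq0\}
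\end{align}
when $\|d\|_\infty\leq\delta$. Hence $E_u(\delta)\leq\delta^2/(4\epsilon\lambda)$ if $\lambda>0$ and $\delta$ is small.

\emph{Notation.} The letters $c$ and $M$ denote small and large positive constants that may change from line to line. We take $0<\delta\leq\delta_0$, where $\delta_0\leq1$ is decreased finitely many times. These constants, and those implied by $O(\cdot)$, depend only on $f,g,h,\Omega,\Lambda,\lambda$ and on any function declared to be fixed. They never depend on $\delta$, $\epsilon$, $L$ or the choice of controller within its class. We write $y\asymp z$ for $cz\leq y\leq Mz$, and set $1/\infty=0$.

\subsection{The singular set}
Define
\begin{align*}
Z&:=\{x\in\partial\cC:B(x)=0\},\\
\Sigma&:=\{x\in Z:L_fh(x)=0\},
\end{align*}
and the $m\times m$ matrix $G:=\frac{\partial B}{\partial x}g$, with entries $G_{ij}=L_{g_j}L_{g_i}h$. If $\Sigma=\emptyset$, the controller \eqref{eq:KA} has $a_u>0$ on the compact set $\partial\cC$, and its buffer is zero for small $\delta$. We study the remaining case.

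\begin{assumption}\label{as:one}
A safeguarding controller exists, $\Sigma\neq\emptyset$, and $G$ is invertible at every point of $\Sigma$.
\end{assumption}

The first condition implies $L_fh\geq0$ on $Z$. Assumption~\ref{as:one} is in force from here on, except in Example~\ref{ex:degenerate}. The next example indicates why \eqref{eq:square} can be far from sharp.

\begin{example}\label{ex:disk}
Let $\dot x_1=x_2$, $\dot x_2=u+d$ and $h=(1-|x|^2)/2$. Then $B=-x_2$ and $\Sigma=\{(\pm1,0)\}$. The controller $u=-x_1-\epsilon x_2$ gives $\dot h=\epsilon x_2^2-x_2d$, so $h$ can decrease only while $|x_2|<\delta/\epsilon$. Near $\partial\cC$ the state crosses this strip at nearly unit speed, which suggests the loss
\begin{align}\label{eq:integral}
\int_{-\delta/\epsilon}^{\delta/\epsilon}\big(\delta|s|-\epsilon s^2\big)\,ds=\frac{\delta^3}{3\epsilon^2}.
\end{align}
Corollary~\ref{cor:constant} will confirm this value. Note also that every safeguarding controller has $u(1,0)=-1$, since $-x_2(x_1+u)\geq0$ on the circle. No such controller is free to oppose the disturbance at that point.
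\end{example}

\section{Preliminary on the dynamics near the singular set}
\label{sec:singular}

\subsection{Normal form}
We use a variant of the normal form of passivity theory \cite{byrnes}, with $B$ as the output. On $Z$ we have $\frac{\partial h}{\partial x}g=0$ and $\frac{\partial B}{\partial x}g=G$. Near $\Sigma$, therefore, $(B,h)$ is a submersion and $Z$ is an analytic manifold. The columns of $g$ and the vector $\nabla h$ span a complement of its tangent space. Inverting the map
\begin{align*}
Z\times\R^m\times\R\ni(\xi,p,s)\mapsto\xi+g(\xi)p+s\nabla h(\xi)
\end{align*}
near $\Sigma\times\{0\}\times\{0\}$ gives an analytic retraction $x\mapsto\xi(x)\in Z$. It satisfies $\frac{\partial\xi}{\partial x}g=0$ on $Z$.

The map $x\mapsto(\xi,B,h)$ identifies a neighborhood $\cN\subset\Omega$ of $\Sigma$ with
\begin{align*}
Z_1\times\{|B|<\rho\}\times\{|h|<\rho\},
\end{align*}
where $\rho>0$ and $Z_1$ is an open neighborhood of $\Sigma$ in $Z$. We take $\cN$ small enough that these coordinates, and $G^{-1}$, are analytic near its closure. Let $A\geq0$ be the restriction of $L_fh$ to $Z$. Taylor's formula gives
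\begin{align*}
L_fh=A(\xi)-B\cdot k_0(x)+\mu(x)h
\end{align*}
with analytic $k_0$ and $\mu$. In terms of the input $v:=u+d-k_0$, the system on $\cN$ reads
\begin{align}
\dot\xi&=X(\xi)+O\big((|B|+|h|)(1+|v|)\big),\label{eq:xi}\\
\dot B&=\varphi(\xi)+G(x)v+O(|B|+|h|),\label{eq:B}\\
\dot h&=A(\xi)+B\cdot v+\mu(x)h.\label{eq:h}
\end{align}
Here $X$ and $\varphi$ are the restrictions to $Z$ of $\frac{\partial\xi}{\partial x}f$ and $L_fB+Gk_0$. Differentiating the expansion of $L_fh$ along $g$ gives $G^Tk_0=-(L_gL_fh)^T$ on $Z$. At points of $Z$ where $G$ is symmetric, it follows that
\begin{align}\label{eq:bracket}
\varphi_i=L_fL_{g_i}h-L_{g_i}L_fh=L_{[f,g_i]}h.
\end{align}
We will also use the fact that $\sqrt A$ is Lipschitz on $Z_1$. This follows from Glaeser's inequality \cite{glaeser}: a nonnegative $C^2$ function $A$ satisfies $|\nabla A|^2\leq MA$ on compact subsets of its open domain.

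For an analytic function $\psi$ on $Z_1$, let $\ord_\xi\psi$ be the least $j\geq0$ with $L_X^j\psi(\xi)\neq0$, or $\infty$ if there is none.

\begin{definition}
The \textbf{tangency index} is
\begin{align}\label{eq:index}
\nu:=\sup_{\xi\in\Sigma}\min\Big\{1+\ord_\xi\varphi,\ \tfrac12\ord_\xi A\Big\}.
\end{align}
The singular set is \textbf{transversal} if $\varphi\neq0$ on $\Sigma$. It is \textbf{lossless} if $A$ vanishes on a neighborhood of $\Sigma$ in $Z$.
\end{definition}

Since $A\geq0$ and $A=0$ on $\Sigma$, the index is a positive integer or $\infty$. In the transversal case $\nu=1$. In the lossless case $\Sigma$ is a compact manifold, and we take $Z_1=\Sigma$. This case occurs whenever some controller conserves $h$. Our upper bounds need one more hypothesis.

\begin{assumption}\label{as:two}
Either $\lambda>0$ or $\nu<\infty$.
\end{assumption}

\subsection{Two estimates}
An \emph{arc} of duration $\tau$ is a solution $\bar\xi:[0,\tau]\to Z_1$ of $\dot{\bar\xi}=X(\bar\xi)$. The first estimate is a Bernstein-type inequality for analytic families, in the spirit of \cite{roytwarf}. We include the short proof.

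\begin{lemma}\label{lm:analytic}
Let $\psi$ be vector valued and analytic near the closure of $Z_1$, and let $N$ be a sufficiently large integer. Then $\ord_\xi\psi>N$ implies $\ord_\xi\psi=\infty$. Moreover, there are $\tau_0,M>0$ with the following property. For every arc of duration $\tau\leq\tau_0$ and every constant $y_0$, both $y(t)=\psi(\bar\xi(t))$ and $y(t)=y_0+\int_0^t\psi(\bar\xi)$ satisfy
\begin{align}\label{eq:bernstein}
\tau^j\max_{[0,\tau]}|y^{(j)}|\leq\frac M\tau\int_0^\tau|y|,\qquad0\leq j\leq N.
\end{align}
\end{lemma}

\begin{proof}
The ring of analytic germs at a point is Noetherian. Near each point, therefore, the components of some $L_X^N\psi$ are analytic combinations of the components of $L_X^j\psi$, $j<N$. Differentiation along $X$ gives the same for every larger $N$. By compactness, for large $N$ both kinds of $y$ satisfy
\begin{align*}
|y^{(N+1)}|\leq M\sum_{j\leq N}|y^{(j)}|.
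\end{align*}
The first assertion follows from Gronwall's inequality.

For $\tau\leq1$ let $Y(s)=y(\tau s)$ on $[0,1]$, and let $p$ be its Taylor polynomial of degree $N$ at $0$. Then $|Y^{(N+1)}|\leq M\tau\|Y\|_{C^N}$, so $\|Y-p\|_{C^N}\leq M\tau\|Y\|_{C^N}$. All norms on polynomials of degree at most $N$ are equivalent, and hence
\begin{align*}
\|Y\|_{C^N}\leq M\|Y\|_{L^1}+M\tau\|Y\|_{C^N}.
\end{align*}
The last term can be absorbed when $\tau$ is small.
\end{proof}

In particular, the supremum in \eqref{eq:index} is attained. The second estimate extends the last observation of Example~\ref{ex:disk}: all safeguarding controllers nearly agree close to $\Sigma$.

\begin{lemma}\label{lm:pinning}
Every $u\in\cS(L)$ satisfies, on $\cN$,
\begin{align}\label{eq:pinning}
|u-k_0|\leq M\big(\sqrt{LA(\xi)}+L|B|+L|h|\big).
\end{align}
\end{lemma}

\begin{proof}
The function $w=u-k_0$ is $ML$-Lipschitz, so it suffices to bound $w(\xi)$ for $\xi\in Z_1$. Suppose that $w(\xi)\neq0$. Consider the boundary point with coordinates $(\xi,-s\,w(\xi)/|w(\xi)|,0)$, where $0<s<\rho$. At this point
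\begin{align*}
0\leq a_u\leq A(\xi)-s|w(\xi)|+MLs^2.
\end{align*}
Letting $s\to0$ shows that $A(\xi)>0$. The choice $s=c\sqrt{A(\xi)/L}$ then gives $|w(\xi)|\leq M\sqrt{LA(\xi)}$.
\end{proof}

We now fix $r>0$ such that the sets $\cN_j:=\{x:\operatorname{dist}(x,\Sigma)\leq jr\}$, $j=1,2$, lie in $\cN$. We also fix $\tau_0\in(0,1]$ with three properties:
\begin{itemize}
\item Lemma~\ref{lm:analytic} applies to $A$, $\varphi$ and $G^{-1}\varphi$, with $N\geq1$, and with $N\geq2\nu$ if $\nu<\infty$.
\item Arcs starting in $\xi(\cN_2)$ remain in a compact subset of $Z_1$ up to time $\tau_0$.
\item $\tau_0\max_{\cN_2}|f+gk_0|\leq r/2$.
\end{itemize}

\section{Optimality of ISSf-CBF controllers}
\label{sec:optimal}

We begin by isolating the pieces of trajectory that determine the buffer.

\begin{definition}
A \textbf{$\delta$-excursion} of $u$ is a solution $x:[0,T]\to\R^n$ of \eqref{eq:system} with $T>0$, $\|d\|_\infty\leq\delta$, $h(x(0))=0$, and
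\begin{align*}
h(x(T))\leq h(x(t))\leq0\quad\text{for all }t\in[0,T].
\end{align*}
Its \textbf{depth} is $-h(x(T))$.
\end{definition}

If $E_u(\delta)>0$, it is the supremum of these depths. To see this, take a trajectory that leaves $\cC$ during a bounded time interval. Stop it where $h$ is smallest, and start it at the last earlier zero of $h$.

Consider a $\delta$-excursion of $u\in\cI(\epsilon)$, and put $\sigma:=\delta^2/\epsilon$. A path that starts on $\partial\cC$ cannot leave $\Omega$ while $|h|$ stays small. Thus \eqref{eq:square} gives
\begin{align}\label{eq:depth}
|h(x(t))|\leq\sigma t/4\quad\text{for }t\leq1,
\end{align}
and also $|h|\leq\sigma/(4\lambda)$ on $[0,T]$ if $\lambda>0$. We call a subinterval $J\subseteq[0,T]$ of length $\tau\in(0,\tau_0]$ a \emph{window} in each of the following cases:
\begin{itemize}
\item $J$ starts at $0$;
\item $J$ ends at $T$, and either $\lambda>0$ or $T\leq\tau_0$;
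\item $\tau=\tau_0$ and $\lambda>0$.
\end{itemize}
On any window $|h|\leq M\sigma$, and the net increase of $h$ is at most $M\sigma\tau$. In the first two cases there is no net increase at all.

\begin{lemma}\label{lm:window}
Let $J$ be a window of length $\tau$ for a $\delta$-excursion of $u\in\cI(\epsilon)$. Then $x(J)\subset\cN_2$. If $\bar\xi$ is the arc on $J$ that agrees with $\xi$ at the left endpoint, then, on $J$,
\begin{gather}
|\xi-\bar\xi|\leq M\delta/\epsilon,\qquad A(\xi)+A(\bar\xi)\leq M\sigma,\label{eq:win1}\\
|B|+\tau|\varphi(\bar\xi)|\leq M(\delta/\epsilon+\tau\delta).\label{eq:win2}
\end{gather}
\end{lemma}

\begin{proof}
Write $\langle\cdot\rangle$ for the mean over $J$. By \eqref{eq:constraint}, $a_u\geq\epsilon|B|^2$. Since $\delta|B|\leq(\epsilon|B|^2+\sigma)/2$, we have $\dot h\geq(a_u-\sigma)/2$. Therefore
\begin{align}\label{eq:mean}
\langle a_u\rangle\leq M\sigma.
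\end{align}

We first locate the trajectory. By compactness, there is $c_1>0$ such that $L_fh\geq c_1$ at all points of $\Omega\setminus\cN_1$ with $|h|,|B|\leq c_1$. Suppose that $x(t)\notin\cN_1$ for some $t\in J$. If $|B|\leq c_1/(2\Lambda\epsilon)$, then $a_u\geq c_1/2$, because $|u|\leq\Lambda\epsilon$. Otherwise $a_u\geq\epsilon|B|^2\geq c/\epsilon$. For small $\delta_0$, \eqref{eq:mean} therefore forces a visit to $\cN_1$ during $J$.

While $x\in\cN$, Lemma~\ref{lm:pinning} and $\epsilon|h|\leq M\delta$ give
\begin{align}\label{eq:v}
|u-k_0|+|v|\leq M\big(\sqrt{\epsilon A}+\epsilon|B|+\delta\big).
\end{align}
Since $a_u=A+B\cdot(u-k_0)+\mu h$, Young's inequality yields $a_u\geq A/2-M\epsilon|B|^2-M\sigma$. Together with $a_u\geq\epsilon|B|^2$, this shows that
\begin{align}\label{eq:coercive}
A+\epsilon|B|^2+|v|^2/\epsilon\leq M(a_u+\sigma).
\end{align}
By \eqref{eq:mean} and \eqref{eq:coercive}, the integral of $|v|$ over the part of $J$ spent in $\cN_2$ is at most $M\tau\delta$. The path length traveled in $\cN_2$ is thus at most $r/2+M\delta<r$. Since the path meets $\cN_1$, it lies entirely in $\cN_2$. Consequently,
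\begin{align}\label{eq:means}
\langle A(\xi)\rangle\leq M\sigma,\quad\langle|B|^2\rangle\leq M\frac{\delta^2}{\epsilon^2},\quad\langle|v|^2\rangle\leq M\delta^2.
\end{align}

By the Cauchy--Schwarz inequality, the integral of the remainder in \eqref{eq:xi} is at most $M\tau\delta/\epsilon$. Gronwall's inequality gives the first bound in \eqref{eq:win1}. As $\sqrt A$ is Lipschitz,
\begin{align*}
\big|\sqrt{A(\xi)}-\sqrt{A(\bar\xi)}\big|\leq M\delta/\epsilon\leq M\sqrt\sigma.
\end{align*}
Hence $\langle A(\bar\xi)\rangle\leq M\sigma$. Lemma~\ref{lm:analytic} turns this into a pointwise bound for $A(\bar\xi)$, and the last display transfers the bound to $A(\xi)$.

Finally, let $y$ be the primitive of $\varphi(\bar\xi)$ that agrees with $B$ at the left endpoint of $J$. By \eqref{eq:B}, \eqref{eq:win1} and \eqref{eq:means}, $|B-y|\leq M\tau\delta$ on $J$. So $\langle|y|\rangle\leq M(\delta/\epsilon+\tau\delta)$, and \eqref{eq:bernstein} with $j=0,1$ gives \eqref{eq:win2}.
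\end{proof}

When the index is finite, these bounds can hold only for a short time.

\begin{lemma}\label{lm:duration}
If $\nu<\infty$, every $\delta$-excursion of $u\in\cI(\epsilon)$ has duration $T\leq M\delta^{1/\nu}<\tau_0$. If in addition $\Sigma$ is transversal or lossless, then
\begin{align}\label{eq:duration}
T^\nu\leq M(\delta/\epsilon+T\delta).
\end{align}
\end{lemma}

\begin{proof}
Let $S_1=\sum_{j<\nu}|L_X^j\varphi|$ and $S_2=\sum_{j\leq2\nu}|L_X^jA|$. By \eqref{eq:index} and compactness, $S_1+S_2\geq c$ near $\Sigma$. In the transversal and lossless cases, $S_1\geq c$ near $\Sigma$.

Apply Lemma~\ref{lm:window} to $[0,\tau]$ with $\tau=\min\{T,\tau_0\}$. Since $A(\xi(0))\leq M\delta^2$, the point $\xi(0)$ is close enough to $\Sigma$ for these lower bounds to hold. By \eqref{eq:bernstein}, \eqref{eq:win1} and \eqref{eq:win2}, at this point
\begin{align*}
\tau^\nu S_1\leq M(\delta/\epsilon+\tau\delta),\qquad\tau^{2\nu}S_2\leq M\sigma.
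\end{align*}
Whichever of $S_1,S_2$ is larger, we get $\tau^\nu\leq M\delta$. For small $\delta_0$ this forces $\tau<\tau_0$, so $\tau=T$. The first inequality then gives \eqref{eq:duration} in the two special cases.
\end{proof}

We can now compare an ISSf-CBF controller with an arbitrary safeguarding one.

\begin{theorem}\label{thm:optimal}
Let Assumptions~\ref{as:one} and~\ref{as:two} hold, let $\epsilon\geq1$, and let $u\in\cI(\epsilon)$. Suppose that either
\begin{enumerate}
\item[(i)] $G$ is symmetric on $\Sigma$, or
\item[(ii)] $G$ has no eigenvalue on the imaginary axis at points of $\Sigma$, and $u=k+\epsilon B$ for a fixed safeguarding controller $k$.
\end{enumerate}
There are $\delta_0,M>0$, independent of $\epsilon$ and $u$, such that for $\delta\leq\delta_0$ every $\delta$-excursion of $u$ is an $M\delta$-excursion of every $\tilde u\in\cS(\Lambda\epsilon)$. In particular,
\begin{align}\label{eq:optimal}
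E^*(\delta,\Lambda\epsilon)\leq E_u(\delta)\leq E^*(M\delta,\Lambda\epsilon).
\end{align}
\end{theorem}

\begin{proof}
Take a $\delta$-excursion of $u$. By Assumption~\ref{as:two} and Lemma~\ref{lm:duration}, either $\lambda>0$ or $T\leq\tau_0$. Thus $[0,T]$ is covered by windows of length $\min\{T,\tau_0\}$. The initial and final intervals of length $\min\{T,\tau_0/\epsilon\}$ are also windows. Lemma~\ref{lm:window} gives
\begin{gather}
A+|h|\leq M\sigma,\quad|B|\leq M\delta\quad\text{on }[0,T],\label{eq:rough}\\
|B(x(0))|+|B(x(T))|\leq M\delta/\epsilon.\label{eq:ends}
\end{gather}
We claim that
\begin{align}\label{eq:claim}
|B|\leq M\delta/\epsilon\quad\text{on all of }[0,T].
\end{align}
Given this, Lemma~\ref{lm:pinning} applied to $u$ and to $\tilde u$ shows that $|u-\tilde u|\leq M\delta$ along the excursion. The same curve then solves \eqref{eq:system} with the controller $\tilde u$ and the disturbance $d(t)+u(x(t))-\tilde u(x(t))$, which proves the theorem.

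If $T\leq\tau_0/\epsilon$, the claim follows from \eqref{eq:win2}. If $\epsilon$ is at most a constant $\epsilon_0$, to be chosen below, it follows from \eqref{eq:rough}. Assume therefore that $T>\tau_0/\epsilon$ and $\epsilon>\epsilon_0$. The covering windows have length at least $\tau_0/\epsilon$, so \eqref{eq:win1} and \eqref{eq:win2} give $|\varphi(\xi)|\leq M\delta$. By \eqref{eq:v} and \eqref{eq:B},
\begin{align}\label{eq:speed}
|v|+|\dot B|\leq M(\delta+\epsilon|B|).
\end{align}

Let $W=B^TP(x)B$, where $P$ is a smooth symmetric matrix specified below. Using \eqref{eq:B}, \eqref{eq:rough}, \eqref{eq:speed} and $|\dot x|\leq M(1+|v|)$, we obtain
\begin{align}\label{eq:W}
\dot W\geq2B^TPGv-M\delta|B|-M(1+\delta\epsilon)|B|^2.
\end{align}
By \eqref{eq:rough}, the distance from the excursion to $\Sigma$ tends to zero with $\delta_0$, uniformly in $\epsilon$, $u$ and $t$. We write $o(1)$ for quantities that tend to zero in this sense.

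In case (i), take $P=(G^{-1}+G^{-T})/2$, so that $PG=I+o(1)$. By \eqref{eq:h} and \eqref{eq:constraint},
\begin{align*}
B\cdot v=a_u+B\cdot d-A-\mu h\geq\epsilon|B|^2-\delta|B|-M\sigma.
\end{align*}
In case (ii), take $P$ with $PG+G^TP\succeq2I$ on $\Sigma$. At each point such a matrix is found by solving Lyapunov equations on the stable and unstable subspaces of $G$. A partition of unity joins these choices. Lemma~\ref{lm:pinning} applied to $k$, together with \eqref{eq:rough}, gives $v=\epsilon B+O(\delta)$.

In both cases, \eqref{eq:speed} and \eqref{eq:W} yield
\begin{align}
\dot W&\geq\big(2-o(1)-M/\epsilon\big)\epsilon|B|^2-M\delta|B|-M\sigma\nonumber\\
&\geq\epsilon|B|^2-M\sigma,\label{eq:Wdot}
\end{align}
once $\delta_0$ is small and $\epsilon_0$ is large.

Since $|W|\leq M|B|^2$, there is $M_1$ such that $\dot W>0$ almost everywhere on the set where $|W|>M_1\sigma/\epsilon$. By \eqref{eq:ends}, we may also arrange that $|W|\leq M_1\sigma/\epsilon$ at $t=0$ and $t=T$. If $W$ ever exceeded $M_1\sigma/\epsilon$, it would keep increasing up to time $T$. If it were ever below $-M_1\sigma/\epsilon$, it would have been increasing since time $0$. Both are impossible, so $|W|\leq M_1\sigma/\epsilon$ throughout.

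Now integrate \eqref{eq:Wdot} over any subinterval of length $\tau_0/\epsilon$. The mean of $|B|^2$ there is at most $M\sigma/\epsilon=M\delta^2/\epsilon^2$, so $|B|\leq M\delta/\epsilon$ at some point of the subinterval. By \eqref{eq:speed} and Gronwall's inequality in both time directions, such a bound holds on the whole subinterval. This proves \eqref{eq:claim}.
\end{proof}

\begin{remark}
Since $G_{ij}-G_{ji}=L_{[g_j,g_i]}h$, case (i) holds for a single input and whenever the columns of $g$ span an involutive distribution. The cost function and the stability constraint in the quadratic program of \cite{KA} then play no role in \eqref{eq:optimal}, provided that its solution has norm at most $\Lambda\epsilon$. The competitor $\tilde u$ may be designed from any other barrier function, and with knowledge of $\delta$.
\end{remark}

The invertibility of $G$ cannot be dropped.

\begin{example}\label{ex:degenerate}
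In $\R^2$, let $h=(1-|x|^2)/2$, $f=(x_2,-x_1)+h(x)x$ and $g=-x_2^2x$. Then $B=x_2^2|x|^2$, and $G=0$ on $\Sigma=\{(\pm1,0)\}$. The controller $u=\epsilon B$ satisfies \eqref{eq:constraint} with $\lambda=1$. Its buffer is positive for every $\delta>0$, since $d=-\delta$ gives $\dot h<0$ at boundary points with $0<\epsilon B<\delta$. The constant controller $\tilde u=1$ gives $\dot h\geq-|x|^2h$ for $\delta\leq1$, so its buffer is zero.
\end{example}

\section{The size of the buffer}
\label{sec:size}

The index determines the order of both $E_u$ and $E^*$. No symmetry of $G$ is needed in this section.

\begin{theorem}\label{thm:size}
Let Assumptions~\ref{as:one} and~\ref{as:two} hold. There is $\delta_0>0$ such that, for all $\delta\leq\delta_0$, $L\geq1$, $\epsilon\geq1$ and $u\in\cI(\epsilon)$,
\begin{align}
E^*(\delta,L)&\geq c\,\frac{\delta^2}{L}\min\Big\{\Big(\frac\delta L\Big)^{1/\nu},\frac1L\Big\},\label{eq:lower}\\
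E_u(\delta)&\leq M\,\frac{\delta^{2+1/\nu}}{\epsilon}.\label{eq:upper}
\end{align}
Thus, at fixed gain, $E_u(\delta)$ has order exactly $\delta^{2+1/\nu}$, and no safeguarding controller has a buffer of smaller order. The following hold uniformly in $\delta$ and $\epsilon$.
\begin{enumerate}
\item[(a)] If $\Sigma$ is transversal, then
\begin{align*}
E_u(\delta)\asymp E^*(\delta,\Lambda\epsilon)\asymp\delta^3/\epsilon^2.
\end{align*}
\item[(b)] If $\Sigma$ is lossless, $2\leq\nu\leq\infty$, and $\varphi$ does not vanish identically on any component of $\Sigma$, then
\begin{align*}
E_u(\delta)\asymp E^*(\delta,\Lambda\epsilon)\asymp\frac{\delta^2}{\epsilon}\Big[\Big(\frac\delta\epsilon\Big)^{\frac1\nu}+\delta^{\frac1{\nu-1}}\Big].
\end{align*}
The condition on $\varphi$ is automatic if $\nu<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} If $\nu=\infty$, then $\lambda>0$ and $E_u(\delta)\leq\sigma/(4\lambda)$. If $\nu<\infty$, the depth of an excursion is at most $\sigma T/4$ by \eqref{eq:depth}, and Lemma~\ref{lm:duration} gives \eqref{eq:upper}. In case (a), \eqref{eq:duration} gives $T\leq M\delta/\epsilon$. In case (b), it gives $T\leq M((\delta/\epsilon)^{1/\nu}+\delta^{1/(\nu-1)})$. Since $E^*(\delta,\Lambda\epsilon)\leq E_u(\delta)$, only the lower bounds remain.

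\emph{Trajectories common to all controllers.} Put $\beta=\kappa\delta/L$, where $\kappa\in(0,1]$ is a small constant, and let
\begin{align}\label{eq:Q}
\cQ=\{x\in\cN:\sqrt{A(\xi)}\leq\beta,\ |B|\leq2\beta,\ |h|\leq\beta\}.
\end{align}
For small $\kappa$, Lemma~\ref{lm:pinning} gives $|\tilde u-k_0|\leq\delta/2$ on $\cQ$ for every $\tilde u\in\cS(L)$. Hence any solution of \eqref{eq:xi}--\eqref{eq:h} that stays in $\cQ$ and has $|v|\leq\delta/2$ is a closed-loop solution for every such $\tilde u$. The corresponding disturbance $d=v+k_0-\tilde u$ satisfies $\|d\|_\infty\leq\delta$. We construct two such solutions.

\emph{A constant push.} Let $\xi_0\in\Sigma$ attain the supremum in \eqref{eq:index}, and let $\bar\xi$ be the arc from $\xi_0$. Then
\begin{align*}
|\varphi(\bar\xi(t))|\leq Mt^{\nu-1},\qquad\sqrt{A(\bar\xi(t))}\leq Mt^\nu,
\end{align*}
and both left sides vanish if $\nu=\infty$. Fix a unit vector $e$, start at $(\xi_0,\beta e,0)$, and apply $v=-\delta e/2$ up to the time
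\begin{align*}
\tau=\theta\min\{\beta^{1/\nu},\beta/\delta\},
\end{align*}
where $\theta\leq\tau_0$ is a small constant. While the solution is in $\cQ$, \eqref{eq:xi} gives $|\xi-\bar\xi|\leq M\beta t$. Using this and \eqref{eq:B}, we find
\begin{align*}
\sqrt{A(\xi)}+|B-\beta e|\leq M\theta\beta.
\end{align*}
For small $\theta$, since $\beta\leq\delta$, \eqref{eq:h} yields
\begin{align*}
-\beta\delta\leq\dot h-\mu h\leq-\beta\delta/8.
\end{align*}
Thus $c\beta\delta t\leq-h\leq M\theta\beta$. The inequalities in \eqref{eq:Q} remain strict, so the solution stays in $\cQ$ on $[0,\tau]$. At time $\tau$ we have $-h\geq c\beta\delta\tau$. This proves \eqref{eq:lower}, and with $\nu=1$ it completes (a).

\emph{Holding $B$ constant.} In case (b), put $\psi=G^{-1}\varphi$ and $\eta=\delta/4$. We claim that there are a unit vector $e$ and an arc $\bar\xi$ of duration $\tau\leq\tau_0$ such that
\begin{align}\label{eq:arc}
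|\psi(\bar\xi(t))-\eta e|\leq\eta/2\ \text{ on }[0,\tau],\quad\tau\geq c\,\delta^{1/(\nu-1)}.
\end{align}

If $\nu<\infty$, then along the arc from $\xi_0$ we have $|\psi|\asymp t^{\nu-1}$ and $|\dot\psi|\leq Mt^{\nu-2}$ for small $t$. Choose $t_*\asymp\eta^{1/(\nu-1)}$ at which $|\psi|=\eta$. The part of the arc over $[t_*,(1+c)t_*]$ satisfies \eqref{eq:arc}.

If $\nu=\infty$, consider the maximum of $|\psi|$ along an arc of duration $\tau_0$, as a function of the initial point. This function is continuous and vanishes at $\xi_0$. It is not identically zero on the component of $\Sigma$ containing $\xi_0$, so it takes the value $\eta$ if $\delta_0$ is small. On the corresponding arc, Lemma~\ref{lm:analytic} gives $|\dot\psi|\leq M\eta$. A piece of duration $c$ containing the maximum point satisfies \eqref{eq:arc}.

Start at $(\bar\xi(0),\beta e,0)$ and apply $v=-G^{-1}L_{f+gk_0}B$, which keeps $B=\beta e$. While the solution is in $\cQ$, we have $v=-\psi(\xi)+O(\beta)$ and $|\xi-\bar\xi|\leq M\beta$. For small $\kappa$ it follows that $|v+\eta e|\leq3\eta/4$, and in particular $|v|\leq\delta/2$. Since $A=0$,
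\begin{align*}
-2\beta\eta\leq\dot h-\mu h\leq-\beta\eta/4.
\end{align*}
Thus $|h|\leq M\beta\delta<\beta$, and the solution stays in $\cQ$ on $[0,\tau]$. We conclude that
\begin{align*}
E^*(\delta,L)\geq c\beta\eta\tau\geq c\,\delta^{2+1/(\nu-1)}/L.
\end{align*}

With $L=\Lambda\epsilon$, this accounts for the second term in (b). If $(\delta/L)^{1/\nu}\leq1/L$, then \eqref{eq:lower} accounts for the first term. Otherwise $(\delta/L)^{1/\nu}\leq\delta^{1/(\nu-1)}$, and the second term dominates.
\end{proof}

In the simplest case the leading constant can be computed.

\begin{corollary}\label{cor:constant}
Let Assumption~\ref{as:one} hold with $m=1$, and suppose that $L_{[f,g]}h\neq0$ on $\Sigma$. Let $k$ be a fixed controller with $a_k=0$ on $\Omega$. Then $u=k+\epsilon B$ satisfies, for small $\delta$ and uniformly in $\epsilon\geq1$,
\begin{align*}
E_u(\delta)=\frac{(1+O(\delta))\,\delta^3}{3\epsilon^2\min_\Sigma|L_{[f,g]}h|}.
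\end{align*}
\end{corollary}

\begin{proof}
Here $\Sigma=Z$ is transversal by \eqref{eq:bracket}, and $u\in\cI(\epsilon)$ with $\lambda=0$ and a suitable $\Lambda$. On an excursion, Lemmas~\ref{lm:window} and~\ref{lm:duration} give $T+|B|\leq M\delta/\epsilon$, and \eqref{eq:v} gives $|v|\leq M\delta$. Hence $\dot B=\varphi(\xi(0))+O(\delta)$. Also $-\dot h\leq\delta|B|-\epsilon B^2$. Taking $B$ as the variable of integration and using \eqref{eq:integral} gives the upper bound.

For the lower bound, let $\xi_0$ minimize $|\varphi|$ on $\Sigma$. Start at $(\xi_0,-(\delta/\epsilon)\sgn\varphi(\xi_0),0)$ and apply $d=-\delta\sgn B$. As long as $|B|\leq\delta/\epsilon$ and $t\leq M\delta/\epsilon$, Lemma~\ref{lm:pinning} and \eqref{eq:xi}--\eqref{eq:B} again give $\dot B=\varphi(\xi_0)+O(\delta)$. So $B$ crosses $[-\delta/\epsilon,\delta/\epsilon]$ monotonically, and $d$ switches once. During the crossing $-\dot h=\delta|B|-\epsilon B^2$, and \eqref{eq:integral} applies.
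\end{proof}

One might hope to obtain these smaller buffers from the level sets of a better barrier function. For regular $C^2$ functions this is impossible.

\begin{theorem}\label{thm:certificate}
Let Assumption~\ref{as:one} hold. Fix a $C^2$ function $\tilde h$ with $\{\tilde h\geq0\}=\cC$ and $\nabla\tilde h\neq0$ on $\partial\cC$. There are $c,\delta_0>0$ with the following property. If $L\geq1$, $u\in\cS(L)$, $\delta\leq\delta_0$, $s\geq0$, and the set $\{\tilde h\geq-s\}$ is forward invariant for \eqref{eq:system} whenever $\|d\|_\infty\leq\delta$, then
\begin{align*}
s\geq c\,\delta^2/L.
\end{align*}
\end{theorem}

\begin{proof}
Take $\beta$ and $\cQ$ from \eqref{eq:Q}, and suppose that $s\leq\theta\beta\delta$ for a small constant $\theta$. Fix $\xi_0\in\Sigma$ and a unit vector $e$, and let $y\in\partial\cC$ have coordinates $(\xi_0,\beta e,0)$. On $\partial\cC$ we have $\nabla\tilde h=\omega\nabla h$ with $\omega\geq c$. Decreasing the last coordinate of $y$, we therefore reach a point $x$ with $\tilde h(x)=-s$ and $|x-y|\leq Ms$. For small $\theta$, this point lies in $\cQ$.

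Let $v=-\delta e/2$. By \eqref{eq:h}, the derivative of $\tilde h$ along $f+g(k_0+v)$ equals $-\omega(y)\beta\delta/2$ at $y$. Since $\tilde h$ is $C^2$, this derivative is at most $-c\beta\delta+Ms$ at $x$, which is negative for small $\theta$. The constant disturbance $d=v+k_0(x)-u(x)$ has $|d|\leq\delta$ and produces this velocity at $x$. This contradicts forward invariance.
\end{proof}

\begin{example}\label{ex:robot}
Consider a fully actuated robot with configuration $q\in\R^m$, kinetic energy $\frac12\dot q^TD(q)\dot q$, potential energy $U(q)$, and generalized force $u+d$. Take an energy-based barrier of the type used in \cite{singletary}:
\begin{align*}
h=h_0(q)-\tfrac12\dot q^TD(q)\dot q.
\end{align*}
Assume that $D\succ0$, $U$ and $h_0$ are analytic, that $\{h_0\geq0\}$ is compact and nonempty, and that $0$ is a regular value of $h_0$. The power balance gives
\begin{align*}
\dot h=\dot q\cdot(\nabla h_0+\nabla U-u-d).
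\end{align*}
Thus $B=-\dot q$, $G=-D^{-1}$ and $\Sigma=\{\dot q=0,\ h_0=0\}$. On $\Sigma$ we have $\varphi=-D^{-1}\nabla h_0\neq0$. By Theorems~\ref{thm:optimal} and~\ref{thm:size}, the controller
\begin{align*}
u=\nabla U+\nabla h_0-\epsilon\dot q
\end{align*}
has a buffer of order $\delta^3/\epsilon^2$ and is optimal in the sense of \eqref{eq:optimal}. Here \eqref{eq:constraint} holds only with $\lambda=0$, so \eqref{eq:square} alone gives no bound that is uniform in time. Example~\ref{ex:disk} is the case $D=1$, $U=0$, $h_0=(1-q^2)/2$.
\end{example}

\begin{example}\label{ex:linear}
Every value of the index occurs. Let $n\geq2$, $h=(1-|x|^2)/2$, and
\begin{align*}
\dot x=Sx+\lambda h(x)x+b(u+d),
\end{align*}
where $S$ is skew-symmetric and $b$ is a unit vector. Then $B=-b^Tx$ and $G=-1$, and $u=\epsilon B$ satisfies \eqref{eq:constraint}. The singular set is the unit sphere of $b^\perp$, and it is lossless. On it,
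\begin{align*}
X(\xi)=(I-bb^T)S\xi,\qquad\varphi(\xi)=-b^TS\xi.
\end{align*}
By induction, $1+\ord_\xi\varphi$ is the least $j\geq1$ with $b^TS^j\xi\neq0$.

If $(S,b)$ is controllable, it follows that $\nu=n-1$. The buffer at fixed gain then has order $\delta^{2+1/(n-1)}$. In this case $\nu$ equals the hypocoercivity index of $bb^T-S$, which is known to govern the short-time decay of the undisturbed linear system \cite{achleitner}. If $(S,b)$ is not controllable, $Sb\neq0$ and $\lambda>0$, then $\nu=\infty$. Theorem~\ref{thm:size}(b) gives a buffer of order $\delta^2/\epsilon$, so the bound of \cite{KA} is sharp in both parameters for these systems.
\end{example}

\section{Conclusions}
For analytic systems with a compact safe set and a nondegenerate singular set, we determined the order of the buffer that small input disturbances require. Under Assumption~\ref{as:two}, it is $\delta^{2+1/\nu}$ at fixed gain, and ISSf-CBF controllers attain it. Under either additional hypothesis of Theorem~\ref{thm:optimal}, they are optimal among safeguarding controllers of comparable norm at every gain, up to a constant factor in the disturbance. When $\nu<\infty$, the loss in the usual quadratic estimate is therefore due to the level-set certificate.

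An explicit formula in both $\delta$ and $\epsilon$ was obtained only in cases (a) and (b) of Theorem~\ref{thm:size}. Such a formula for general singular sets remains open. So does the comparison with dynamic controllers, and with controllers that give up exact safety in the absence of disturbances.

\end{document}
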